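\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cov}{\mathsf{cov}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\mass}{\mathsf{mass}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pkso}{\textsf{P$k$SO}\xspace}
\newcommand{\pcks}{\textsf{PC$k$S}\xspace}
\newcommand{\pcknaps}{\textsf{PCKnapS}\xspace}
\newcommand{\Propose}{\textsc{Propose}\xspace}
\newcommand{\Settle}{\textsc{Settle}\xspace}
\newcommand{\Balance}{\textsc{Balance}\xspace}

\begin{document}

\title{Priority Colorful $k$-Supplier:\\ The Optimal Radius with Few Extra Centers}
\author{Claude}
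\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of \emph{Priority Colorful $k$-Supplier} has facilities $F$ and clients $C$ in a metric space, a radius $r_v$ for every client $v$, and $c$ color classes of clients with requirements $m_1,\dots,m_c$. One seeks a set $S$ of $k$ facilities and the least $\alpha$ such that, for every $i$, at least $m_i$ clients $v$ of color $i$ have $d(v,S)\le\alpha r_v$. Chekuri and Song gave a $17$-approximation that uses $k+2c-1$ centers, and a $6.196$-approximation for one color. The hardness of $k$-Supplier rules out any factor below $3$.

We show that $3$ is the right answer once a few extra centers are allowed. For arbitrary radii and any number of colors, we give a randomized polynomial-time $3$-approximation that meets every requirement in full and uses $k+O(c\log^2k)$ centers. The factor $3$ cannot be improved even with $O(k)$ extra centers, and the linear dependence on $c$ is necessary. For fixed $c$ and $\varepsilon>0$ we also obtain the optimal factor $3$ with only $k$ centers, covering $(1-\varepsilon)m_i$ clients of each color. Both results follow from a rounding theorem for the natural LP relaxation, which also handles knapsack constraints.
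\end{abstract}

\section{Introduction}

The $k$-Center problem asks for $k$ points of a finite metric space such that the largest distance from any point to the chosen set is as small as possible. In $k$-Supplier the centers must come from a set $F$ of facilities, and distances are measured from a set $C$ of clients. Unless $P=NP$, the best approximation ratios for the two problems are $2$ and $3$ respectively \cite{Gon85,HS86}. Plesn\'ik \cite{Ple87} introduced what are now called \emph{priorities}: each client $v$ has its own radius $r_v$, and the objective becomes $\max_v d(v,S)/r_v$. The ratios $2$ and $3$ survive this generalization \cite{Ple87,BCCN21}.

They also survive the introduction of \emph{outliers}, where only $m$ of the clients need to be covered \cite{CKMN01,CGK20}. Since the outliers might all come from one group of the population, Bandyapadhyay et al.\ \cite{BIPV19} proposed the \emph{colorful} version, which has a separate requirement for each of $c$ groups. Their LP rounding uses $c-1$ extra centers. Later work removed the extra centers when $c$ is a constant \cite{JSS22,AAKZ22,AVZ22}.

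Priorities and outliers have been much harder to handle together. Algorithms for priorities process the clients in order of radius, LP-based algorithms for outliers process them in order of fractional coverage, and the two orders conflict. For \emph{Priority $k$-Supplier with Outliers} (\pkso), Bajpai et al.\ \cite{BCCN21} obtained a ratio of $9$. The same factor appears in the work of Harris et al.\ \cite{HLPST19} on clients with individual radii and coverage probabilities. Chekuri and Song \cite{CS24} improved the ratio for \pkso to $1+3\sqrt3$. They also introduced \emph{Priority Colorful $k$-Supplier} (\pcks), gave a $17$-approximation for it using $k+2c-1$ centers, and asked whether $17$ can be reduced. All of these algorithms connect a client to its center through a chain of balls of decreasing radii, and their ratios pay for the whole chain.

\paragraph{Results and ideas:}
We give a $3$-approximation for \pcks that uses $k+O(c\log^2k)$ centers (Theorem~\ref{thm:main}). It always meets all the requirements, and its expected running time is polynomial even when $c$ is part of the input. We can instead use only $k$ centers and cover a $1-O(c\log^2k/k)$ fraction of each requirement (Theorem~\ref{thm:exactk}). For fixed $c$, it follows that the approximation threshold is exactly $3$ if either the number of centers or the requirements may be violated by an arbitrarily small constant fraction. In this sense priorities and colors together cost nothing over plain $k$-Supplier. We stress that these are bicriteria guarantees. Our additive term exceeds that of \cite{CS24} by a factor of order $\log^2k$, and we do not obtain a $3$-approximation without any violation.

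Our starting point is a rounding step that Byrka et al.\ \cite{BGHLWW26} designed for $k$-Median and $k$-Means. Every fractional facility lists the unit of fractional mass nearest to it. A random facility is opened, and all facilities that list it are deleted. A threshold form of their analysis (Lemma~\ref{lem:lists}) shows that, \emph{in expectation}, this step preserves both the number of centers and the coverage of every client at three times its radius. To control the actual number of centers, Byrka et al.\ give up a factor of $1+\varepsilon$ in the expected connection cost. We have no such objective to charge: all $c$ coverage constraints must hold at once and without loss.

We therefore execute the step only to a tiny extent, and record the result as a fractional \emph{offer}. This makes the random fluctuations smaller than a single client. Whenever there are more than $c+2$ offers, we shift weight among them, without harming any constraint, until one of them can be accepted or discarded. This is the floating-variable method of B\'ar\'any and Grinberg \cite{BG81}. The method needs the effects of the offers to add up, and two things stand in the way.
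\begin{itemize}
\item Two offers may cover the same client. We credit the client only to the heaviest of them, and we compensate by slowly raising the weights of all outstanding offers. This is cheap because there are so few of them.
\item Two offers may want to delete the same fractional facility. We let each offer reserve the mass that it would delete, but a single offer could then block most of the instance. We modify the lists so that, apart from one unit, an offer reserves only mass that is closer to it than any open center. The raising of weights then has a second use. It forces the algorithm to open centers in all dense regions, so the reservations shrink geometrically.
\end{itemize}
The algorithm has $O(\log k)$ phases, and each wastes $O(c\log k)$ centers. Table~\ref{tbl:results} compares the results with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
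\hline
\textbf{Problem} & \textbf{Prior} & \textbf{This paper}\\
\hline
Priority $k$-Supplier & $(3,k)$ \cite{Ple87,BCCN21} & \\
\hline
\pkso & $(1+3\sqrt3,k)$ \cite{CS24} & $(3,k+O(\log^2k))$\\
\hline
\pcks, two colors, one radius each & $(2+\sqrt5,k+1)$, $(7,k)$ \cite{CS24} & $(3,k+O(\log^2k))$\\
\hline
\pcks, $c$ colors & $(17,k+2c-1)$ \cite{CS24} & $(3,k+O(c\log^2k))$\\
\hline
\pcks, fixed $c$, coverage $(1-\varepsilon)m_i$ & & $(3,k)$\\
\hline
Knapsack version, budget $W$ & $(17,W)$ for $c=1$ \cite{BCCN21,CS24} & $(3,W+O(c\log^2n)w_{\max})$\\
\hline
\end{tabular}
\caption{Each pair gives the approximation ratio and the number (or weight) of centers used.}
\label{tbl:results}
\end{table}

\paragraph{Organization:}
Section~\ref{sec:prelims} defines the problem and its LP relaxation, and gives a crude rounding that we use to finish. Section~\ref{sec:pcks} proves the rounding theorem and the results for \pcks. Section~\ref{sec:knap} treats knapsack constraints, and Section~\ref{sec:hard} records the matching lower bounds. Open problems are in Section~\ref{sec:concl}.

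\section{Preliminaries}
\label{sec:prelims}

\begin{definition}[Priority Colorful $k$-Supplier (\pcks)]
We are given a metric space $(F\cup C,d)$, a radius $r_v>0$ for each $v\in C$, color classes $C_1,\dots,C_c\subseteq C$, integers $0\le m_i\le|C_i|$, and an integer $k$. A solution is a set $S\subseteq F$ with $|S|\le k$. Its objective value, to be minimized, is the least $\alpha\ge0$ such that each $C_i$ contains at least $m_i$ clients $v$ with $d(v,S)\le\alpha r_v$.
\end{definition}

The case $c=1$ is \pkso. We allow the classes to overlap and points to be co-located. An approximation that uses more than $k$ centers is compared with the optimum for $k$ centers. Let $n=|F|+|C|$. We assume $2\le k\le n$, since the case $k\le 1$ can be solved by enumeration.

Let $B_v=\{f\in F:d(f,v)\le r_v\}$, and write $x(B)=\sum_{f\in B}x_f$. The natural relaxation of the question whether $\alpha\le1$ is achievable is
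\begin{align}
&\sum_{v\in C_i}\cov(v)\ge m_i && 1\le i\le c \tag{\pcks LP}\\
&x(F)\le k \notag\\
&\cov(v)=\min(1,x(B_v)) && \forall v\in C\notag\\
&0\le x_f\le1 && \forall f\in F.\notag
\end{align}
It becomes linear when the equation is replaced by two upper bounds on $\cov(v)$. The optimum is either $0$ or one of the ratios $d(f,v)/r_v$. We multiply all radii by the smallest of these values that makes the LP feasible. This value is at most the optimum, and nothing below requires the scaled radii to be positive. We say that a facility $f$ \emph{serves} $v$ if $d(f,v)\le3r_v$, and that a set serves $v$ if one of its members does. A set that serves $m_i$ clients of each $C_i$ is a $3$-approximation.

As a warm-up, we round with a multiplicative loss in the number of centers. Treating highly covered and lightly covered clients separately is standard in partial covering; see \cite{IV18,BCK25}.

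\begin{theorem}
\label{thm:crude}
Let $x\in\mathbb R_{\ge0}^F$, let $\mu=x(F)$, and let $0\le y_v\le\min(1,x(B_v))$ for all $v\in C$. In polynomial time we can find at most $2\mu(2+\ln c)+c+1$ facilities that serve at least $\sum_{v\in C_i}y_v$ clients of each $C_i$.
\end{theorem}

\begin{proof}
We may assume $\mu>0$. Call $v$ \emph{heavy} if $y_v>1/2$, and \emph{light} otherwise. Following \cite{Ple87}, scan the heavy clients by nondecreasing radius, and select $B_v$ if it is disjoint from the balls selected earlier. At most $2\mu$ balls are selected. Open one facility in each. The ball of any heavy client meets a selected ball of no larger radius, so all heavy clients are served.

Let $b_i$ be the sum of $y_v$ over the light clients of $C_i$. We grow a second set of facilities, and say that a light client $v$ is \emph{hit} if this set meets $B_v$. Let $h_i$ be the number of hit clients in $C_i$, and call color $i$ \emph{unfinished} if $h_i<b_i$. Let $n_i(f)$ be the number of light clients $v\in C_i$ that are not yet hit and have $f\in B_v$. For an unfinished color,
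\begin{equation}
\label{eq:light}
\sum_{f\in F}x_f\,n_i(f)\ \ge\ b_i-h_i/2\ \ge\ b_i/2 .
\end{equation}

If some facility would finish an unfinished color, we add it. This happens at most $c$ times. Otherwise, suppose that $p\ge1$ colors are unfinished. We add the facility that maximizes $\sum_i n_i(f)/b_i$, where the sum is over these colors. By \eqref{eq:light} the maximum is at least $p/(2\mu)$. The potential $\phi=\sum_i(1-h_i/b_i)$, again summed over the unfinished colors, is at most $p$. So a step of the second kind lowers $\phi$ by at least $\max(\phi,1)/(2\mu)$. The potential starts at no more than $c$ and never increases. It is at most $1$ after $\lceil2\mu\ln c\rceil$ steps of the second kind, and at most $2\mu$ such steps can follow. Adding up gives the bound.
\end{proof}

\section{Priority Colorful $k$-Supplier}
\label{sec:pcks}

Throughout this section we fix a rational vector $x\in[0,1]^F$ with $x(F)\le k$, and we let $\cov(v)=\min(1,x(B_v))$. We also fix rational weight functions $w_0,w_1,\dots,w_q:F\to[0,1]$, where $w_0\equiv1$. Only $q=0$ is needed for \pcks. The other functions are used in Section~\ref{sec:knap}. Our parameters are
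\[
D=c+q+2,\qquad L=\lceil4\ln k\rceil+7,\qquad N=2000\,Dn^8,\qquad \xi=\frac1{6n^2}.
\]

\subsection{Tokens and Lists}

Place $\lceil Nx_f\rceil$ \emph{tokens} at each facility $f$. A token stands for $1/N$ of a facility, and it inherits the location and the weights of that facility. There are at most $Nk+n\le2kN$ tokens. For each client $v$, fix a set $T_v$ consisting of $N$ of the tokens located in $B_v$, or of all of them if there are fewer than $N$. Then $\cov(v)\le|T_v|/N\le1$.

\begin{definition}[configuration]
A \emph{configuration} $(S,A)$ consists of a multiset $S$ of open facilities and a set $A$ of \emph{live} tokens. We write
\[
\mu=|A|/N,\qquad y_v=|T_v\cap A|/N,\qquad \Near(g)=\{f\in A: d(f,g)<d(g,S)\},
\]
where $g$ is any token and $d(g,\emptyset)=\infty$. A token $g$ is \emph{$K$-exposed} if $|\Near(g)|>KN$. The configuration is \emph{$K$-sparse} if at most $N/k$ live tokens are $K$-exposed.
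\end{definition}

The algorithm only opens facilities and deletes tokens. Hence $\Near(g)$ only shrinks, and a token that is not $K$-exposed never becomes $K$-exposed.

\begin{definition}[lists]
Let $(S,A)$ be a configuration with $|A|\ge N$, and fix a cyclic order on $A$. The \emph{candidates} of $f\in A$ are the tokens $g\in A$ with $f\in\Near(g)$. If $f$ has at least $N$ candidates, its \emph{list} $\Lambda(f)$ consists of the $N$ candidates nearest to $f$, with ties broken arbitrarily. Otherwise $\Lambda(f)$ consists of all candidates, padded to size exactly $N$ with some of the $N$ tokens that follow $f$ in the cyclic order. Let $\In(g)=\{f\in A:g\in\Lambda(f)\}$.
\end{definition}

The step of \cite{BGHLWW26} opens a uniformly random $g\in A$ and deletes $\In(g)$. Parts (b) and (c) of the next lemma adapt their analysis to coverage. The restriction of the lists to candidates is what gives part (a).

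\begin{lemma}
\label{lem:lists}
The lists have the following properties.\\
(a) $|\In(g)|\le|\Near(g)|+N$ for all $g\in A$.\\
(b) Each $f\in A$ belongs to $\In(g)$ for exactly $N$ tokens $g\in A$.\\
(c) If $S$ does not serve $v$, then
\[
\sum_{g\in A:\ g\text{ does not serve }v}|\In(g)\cap T_v|\ \le\ N^2y_v(1-y_v).
\]
\end{lemma}

\begin{proof}
A token $g$ is a candidate of $|\Near(g)|$ tokens, and it is used as padding by at most $N$ tokens. This gives (a). Part (b) holds because $|\Lambda(f)|=N$.

For (c) it suffices to show that, for each of the $Ny_v$ tokens $f\in T_v\cap A$, at most $N(1-y_v)$ members of $\Lambda(f)$ fail to serve $v$. This is clear if $T_v\cap A\subseteq\Lambda(f)$. Otherwise take $h\in(T_v\cap A)\setminus\Lambda(f)$. Since $d(v,S)>3r_v$,
\[
d(f,h)\le2r_v<d(v,S)-r_v\le d(h,S),
\]
so $h$ is a candidate of $f$. As $h$ was left out, the list has no padding, and every $g\in\Lambda(f)$ satisfies $d(f,g)\le d(f,h)\le2r_v$. Thus every member of $\Lambda(f)$ serves $v$.
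\end{proof}

\subsection{Offers}

\begin{definition}[offer]
An \emph{offer} $o$ consists of a facility $g_o$, a set $R_o\subseteq A$ of \emph{reserved} tokens, and two numbers $0\le z_o\le u_o\le1$. A \emph{state} is a configuration together with a set $P$ of offers whose reserved sets are pairwise disjoint.
\end{definition}

One should think of $g_o$ as open to the extent $u_o$, and of $R_o$ as deleted to the extent $z_o$. An offer serves $v$ if $g_o$ does. Let $U_v$ be the largest $u_o$ among the offers that serve $v$, with $U_v=0$ if there is none. A client $v$ is \emph{secure} if $S$ serves $v$ or $U_v=1$. We set $\val(v)=1$ if $v$ is secure, and otherwise
\begin{equation}
\label{eq:val}
\val(v)=y_v+(1-y_v)\,U_v-\sum_{o\in P:\ o\text{ does not serve }v}z_o\,\frac{|R_o\cap T_v|}{N}.
\end{equation}
The right side of \eqref{eq:val} never exceeds $1$. We keep track of the following $D$ quantities:
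\begin{align*}
\val(C_i)&=\sum_{v\in C_i}\val(v) && 1\le i\le c,\\
\cost_j&=w_j(S)+\sum_{o\in P}u_ow_j(g_o)+\frac1N\Big(w_j(A)-\sum_{o\in P}z_ow_j(R_o)\Big) && 0\le j\le q,\\
\mass&=\frac1N\Big(|A|-\sum_{o\in P}z_o|R_o|\Big).
\end{align*}
Here $w_j(S)$ counts multiplicities. A configuration is regarded as a state with $P=\emptyset$. Note that $\mass\le\mu$, with equality when $P=\emptyset$.

The algorithm uses three operations. The first depends on parameters $\eta,\delta\in(0,1)$ and $K>0$.

\paragraph{\Propose.}
Replace $u_o$ by $\min(1,u_o+\delta)$ for every $o\in P$. Then choose $g\in A$ uniformly at random. Let $R=\emptyset$ if $g$ is $K$-exposed, and let $R=\In(g)\setminus\bigcup_{o\in P}R_o$ otherwise. Add an offer with the facility of $g$, reserved set $R$, and $u=z=\eta$.

\paragraph{\Settle.}
Remove all offers with $u_o=0$ from $P$. Then \emph{accept} the offers with $u_o=1$, one at a time. To accept $o$, add $g_o$ to $S$, delete each token of $R_o$ from $A$ independently with probability $z_o$, and remove $o$ from $P$.

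\paragraph{\Balance.}
This is called only when $|P|>D$ and $0<u_o<1$ for all $o\in P$. \emph{Moving by} a vector $t\in\mathbb R^P$ means adding $t_o$ to $u_o$ for every $o$, and also adding $t_o$ to $z_o$ for those $o$ that currently have $z_o>0$. For each client $v$ that is not secure and is served by some offer, fix an offer $o(v)$ that attains $U_v$, and replace $U_v$ by $u_{o(v)}$ in \eqref{eq:val}. After this replacement the $D$ tracked quantities are affine functions of $t$. Since $|P|>D$, there is a direction $t\ne0$ along which all of them are constant.

The numbers $\lambda$ for which moving by $\lambda t$ preserves $0\le z_o\le u_o\le1$ for all $o$ form a bounded interval with $0$ in its interior. Choose $\lambda$ at random among the two endpoints so that $\E[\lambda]=0$, and move by $\lambda t$.

\medskip
Algorithm~\ref{alg:phase} combines these operations. Its purpose is to convert a $\beta$ fraction of the live mass into open facilities. In it we have $\eta\le k/N$, because $\beta\le1/2$ and $\mu_0\le2k$. The test in Line~\ref{line:fail} ensures $|A|\ge N$, so the lists are defined. Every call to \Propose starts with at most $D$ offers, all of which have $0<u_o<1$.

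\begin{algorithm}[ht]
\caption{Phase}
\label{alg:phase}
\begin{algorithmic}[1]
\Require $\beta\in(0,1/2]$ and a $(2L/\beta)$-sparse configuration $(S,A)$ with $\mu_0=|A|/N\ge4$
\State $P\gets\emptyset$,\quad $\eta\gets\beta\mu_0/N$,\quad $\delta\gets L/N$,\quad $K\gets2L/\beta$
\For{$s=1$ to $N$}
  \State \textbf{if} $|A|/N<\mu_0/4$ \textbf{then} stop and report failure \label{line:fail}
  \State \Propose; \Settle
  \While{$|P|>D$}
    \State \Balance; \Settle
  \EndWhile
\EndFor
\State $u_o\gets1$ for all $o\in P$; \Settle \label{line:flush}
\Ensure $(S,A)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of a Phase}

We first determine the effect of each operation. In the next three lemmas, expectations are conditioned on everything that happened before the operation.

\begin{lemma}
\label{lem:balance}
A call to \Balance leaves $\mass$ and every $\cost_j$ unchanged, and does not decrease any $\val(C_i)$. The expected change of each $u_o$ is zero. A phase makes at most $2N$ calls to \Balance.
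\end{lemma}

\begin{proof}
Replacing $U_v$ by $u_{o(v)}$ does not change $\val(v)$ before the move. After the move it gives a lower bound on $\val(v)$, whether or not $v$ has become secure. The first claim now follows from the choice of $t$, and the second from $\E[\lambda]=0$.

At an endpoint of the interval, either some $u_o$ reaches $0$ or $1$, and then $o$ leaves $P$, or some positive $z_o$ reaches $0$, and then it stays $0$. Each of these happens at most once to each of the at most $N$ offers of the phase.
\end{proof}

\begin{lemma}
\label{lem:settle}
Let $X$ be a tracked quantity. Removing an offer with $u_o=0$ does not change $X$. When an offer $o$ is accepted, let $\chi_f$ indicate that token $f$ is deleted. There are coefficients $a_f\in[0,n/N]$, determined before the deletions, such that $X$ changes by at least
\begin{equation}
\label{eq:noise}
\sum_{f\in R_o}a_f(z_o-\chi_f).
\end{equation}
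Equality holds if $X$ is $\mass$ or some $\cost_j$.
\end{lemma}

\begin{proof}
If $u_o=0$ then $z_o=0$, and the offer contributes nothing. Suppose $u_o=1$. For $\mass$ take $a_f=1/N$, and for $\cost_j$ take $a_f=w_j(f)/N$.

A secure client stays secure. A client $v$ that is not secure is not served by $o$, so $U_v$ does not change. Its value $y_v$ drops by $Y=\sum_{f\in R_o\cap T_v}\chi_f/N$, and the term of $o$ in \eqref{eq:val} disappears. The terms of the other offers are unaffected, because reserved sets are disjoint. Thus $\val(v)$ changes by
\[
z_o\frac{|R_o\cap T_v|}N-(1-U_v)Y\ \ge\ \frac1N\sum_{f\in R_o\cap T_v}(z_o-\chi_f).
\]
For $\val(C_i)$ we can therefore let $Na_f$ be the number of clients $v\in C_i$ that are not secure and have $f\in T_v$.
\end{proof}

\begin{lemma}
\label{lem:propose}
For each call to \Propose in Algorithm~\ref{alg:phase} there is a number $\sigma$, determined before the call, such that $0\le\eta\sigma\le9DL/N$ and the following hold.\\
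(a) The expected change of $\val(v)$ is nonnegative for every client $v$.\\
(b) The expected change of $\mass$ is $-\eta+\eta\sigma$.\\
(c) The expected change of each $\cost_j$ is at most $D\delta+\eta\sigma$.
\end{lemma}

\begin{proof}
For (a), if $v$ is secure once the weights have been raised, then its value is $1$ and has not decreased. Suppose it is not secure. By Lemma~\ref{lem:lists}(c), the expected amount that the new offer adds to the sum in \eqref{eq:val} is at most
\[
\frac{\eta}{|A|}\cdot\frac{N^2y_v(1-y_v)}{N}=(1-y_v)\cdot\frac{\eta y_v}{\mu}.
\]
So it suffices to show that $U_v$ increases by at least $\eta y_v/\mu$ in expectation. If no old offer serves $v$, then $U_v$ goes from $0$ to $\eta$ whenever $g\in T_v$, which has probability $y_v/\mu$. If some old offer serves $v$, then $U_v$ increases by at least $\delta$. This is enough, because $\mu\ge\mu_0/4$ gives $\eta/\mu\le4\beta/N\le\delta$.

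Let $\sigma=\E\,|\In(g)\setminus R|/N$. Lemma~\ref{lem:lists}(b) gives
\[
\frac1N\E\,[w_j(\In(g))]=\frac{w_j(A)}{|A|}=\E\,[w_j(g)],\qquad\text{and in particular}\qquad \frac1N\E\,|\In(g)|=1.
\]
The new offer changes $\mass$ by $-\eta|R|/N$, which proves (b). It changes $\cost_j$ by $\eta(w_j(g)-w_j(R)/N)$. The expectation of this change is $\eta\,\E[w_j(\In(g)\setminus R)]/N\le\eta\sigma$. Raising the weights costs at most $D\delta$, and (c) follows.

It remains to bound $\sigma$. By Lemma~\ref{lem:lists}(a) each offer reserves at most $(K+1)N$ tokens, and each reserved token lies in $\In(g)$ with probability $N/|A|$. Reservations therefore contribute at most $D(K+1)/\mu$ to $\sigma$. The configuration is still $K$-sparse, so $g$ is $K$-exposed with probability at most $N/(k|A|)$. Since $|\In(g)|\le|A|$, this event contributes at most $1/k$. Hence
\[
N\eta\sigma\le\beta\mu_0\Big(\frac{4D(K+1)}{\mu_0}+\frac1k\Big)\le8DL+2D+1\le9DL.\qedhere
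\]
\end{proof}

The large random moves are those made by \Balance, and they never harm a tracked quantity. The remaining randomness is so fine-grained that the expectations above are realized almost exactly.

\begin{lemma}
\label{lem:phase}
With probability at least $7/8$, Algorithm~\ref{alg:phase} does not fail and its output satisfies the following.\\
(a) Each $\val(C_i)$ has decreased by at most $\xi$.\\
(b) Each $\cost_j$ has increased by at most $11DL$.\\
(c) $\mu\le(1-\beta)\mu_0+10DL$.
\end{lemma}

\begin{proof}
For each tracked quantity $X$ we define a martingale $Z_X$ that starts at $0$. At a call to \Propose, its increment is the change of $X$ minus the conditional expectation of that change. At the acceptance of an offer, its increment is \eqref{eq:noise}. There are at most $2N$ increments.

In \Propose only the new offer is random. It changes each $\val(v)$ by at most $\eta$ in absolute value, and it changes $\mass$ and each $\cost_j$ by at most $2k\eta$. As $\eta\le k/N$ and $k\le n$, the conditional variance of the increment is at most $(2n^2/N)^2$. The conditional variance of \eqref{eq:noise} is at most $(n/N)^2z_o|R_o|$. Here $z_o|R_o|$ is the expected number of tokens that the acceptance deletes, and at most $2kN$ tokens are deleted in total. So the final value of $Z_X$ satisfies
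\[
\E[Z_X^2]\le N\cdot\frac{4n^4}{N^2}+2kN\cdot\frac{n^2}{N^2}\le\frac{6n^4}N.
\]
By the Doob--Kolmogorov maximal inequality and a union bound, the probability that some $|Z_X|$ ever exceeds $\xi$ is at most $6Dn^4/(N\xi^2)=216/2000<1/8$. Assume that this does not happen, and add up Lemmas~\ref{lem:balance}--\ref{lem:propose} over the phase.

At all times $\mu\ge\mass\ge\mu_0-N\eta-\xi\ge\mu_0/2-1\ge\mu_0/4$, so the algorithm does not fail. Setting the weights to $1$ in Line~\ref{line:flush} decreases no $\val(v)$, leaves $\mass$ unchanged, and increases each $\cost_j$ by at most $D$. Part (a) follows. Each $\cost_j$ increases in total by at most $ND\delta+9DL+D+\xi\le11DL$. At the end $P=\emptyset$, so $\mu=\mass\le\mu_0-\beta\mu_0+9DL+\xi$.
\end{proof}

We also need the phase to halve the sparsity parameter. This would be immediate if the opened facilities were independent samples. However, \Balance decides which offers are accepted, and its decisions can be highly correlated. The raising of weights is what rescues the argument.

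\begin{lemma}
\label{lem:sparse}
The probability that Algorithm~\ref{alg:phase} returns a configuration that is not $(L/\beta)$-sparse is at most $1/8$.
\end{lemma}

\begin{proof}
Let $K'=L/\beta$ and fix a token $h$. As long as $h$ is $K'$-exposed, let $\rho$ be the smallest radius such that more than $K'N$ live tokens are within distance $\rho$ of $h$. The radius $\rho$ never decreases. At most $K'N$ live tokens are at distance less than $\rho$ from $h$. Hence, once a facility within distance $\rho$ of $h$ is opened, $h$ is no longer $K'$-exposed.

Call an offer $o$ \emph{close} if $d(g_o,h)\le\rho$. Let $V$ be the largest $u_o$ of a close offer, with $V=0$ if there is none. Define
\[
\Psi=\begin{cases}2-V&\text{if $h$ is $K'$-exposed, $V<1$, and the algorithm has not failed,}\\ 0&\text{otherwise.}\end{cases}
\]
If $V=1$, then the next operation is a call to \Settle that accepts a close offer. So once $\Psi$ is $0$, it stays $0$. Consider an operation in the main loop that starts with $\Psi>0$.
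\begin{itemize}
\item \Settle does not increase $\Psi$. Indeed, if $h$ is still $K'$-exposed afterwards, then every close offer with $0<u_o<1$ is still present and still close.
\item \Balance does not increase $\Psi$ in expectation. It does not change $\rho$, each $u_o$ keeps its expectation, and $V$ is a convex function of the $u_o$.
\item \Propose decreases $\Psi$ by at least $\delta$ in expectation. If a close offer exists, then $V$ increases by at least $\delta$ or reaches $1$. Otherwise the new offer is close with probability at least $K'/\mu_0$, so the expected increase of $V$ is at least $\eta K'/\mu_0=\delta$.
\end{itemize}
Since $\Psi\le2$, each iteration of the main loop multiplies $\E[\Psi]$ by at most $1-\delta/2$. After $N$ iterations,
\[
\E[\Psi]\le2e^{-L/2}\le\frac1{16k^2}.
\]
If $h$ is $K'$-exposed in the output, then $\Psi\ge1$ at the end of the loop. There are at most $2kN$ tokens. So the expected number of $K'$-exposed tokens in the output, counted as $0$ in case of failure, is at most $N/(8k)$. Markov's inequality completes the proof.
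\end{proof}

\subsection{The Rounding Theorem}

Call a phase \emph{successful} if it returns an $(L/\beta)$-sparse configuration that satisfies (a)--(c) of Lemma~\ref{lem:phase}. Success can be checked in polynomial time, and it has probability at least $3/4$. Algorithm~\ref{alg:round} starts with a very short phase and then doubles $\beta$ until it reaches $1/2$.

\begin{algorithm}[ht]
\caption{Round}
\label{alg:round}
\begin{algorithmic}[1]
\Require Fractional solution $x$
\State $S\gets\emptyset$,\quad $A\gets$ all tokens,\quad $\beta\gets2^{-\lceil\log_2k\rceil}$
\While{$|A|/N>40DL$}
  \State Run Algorithm~\ref{alg:phase} on $\beta$ and $(S,A)$, restarting from the same input until it is successful
  \State $(S,A)\gets$ the successful output,\quad $\beta\gets\min(2\beta,1/2)$
\EndWhile
\State Apply Theorem~\ref{thm:crude} to the live tokens and the unserved clients, and add its facilities to $S$ \label{line:finish}
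\Ensure $S$, with duplicates removed
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:round}
Algorithm~\ref{alg:round} runs in expected polynomial time. Its output $S$ always satisfies the following.\\
(a) For $1\le i\le c$, the set $S$ serves more than $\sum_{v\in C_i}\cov(v)-1/n$ clients of $C_i$.\\
(b) For $0\le j\le q$, we have $w_j(S)\le\sum_{f\in F}w_j(f)x_f+O((c+q)\log^2k)$.
\end{theorem}

\begin{proof}
We first check that every phase receives a valid input. Initially $2L/\beta\ge2k\ge\mu$, so no token is $(2L/\beta)$-exposed. A successful phase returns an $(L/\beta)$-sparse configuration, and $\beta$ at most doubles, so the next input is valid as well. Also $\mu_0>40DL\ge4$.

Fewer than $\log_2k$ successful phases have $\beta<1/2$. A successful phase with $\beta=1/2$ ends with $\mu\le\mu_0/2+10DL\le3\mu_0/4$. Since $\mu\le2k$ at the start, the number of successful phases is at most $4\log_2(2k)\le4n$.

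Initially $\val(v)=y_v\ge\cov(v)$. The phases lower $\val(C_i)$ by at most $4n\xi<1/n$ in total. In Line~\ref{line:finish}, each live token contributes $1/N$ to the fractional solution, and the unserved clients keep their current values $y_v$. By Theorem~\ref{thm:crude}, the final set serves at least $\val(C_i)$ clients of $C_i$. This proves (a).

Initially $\cost_j\le\sum_fw_j(f)x_f+1$, and the phases add $O(DL\log k)$. Moreover $w_j(S)\le\cost_j$ when the loop ends. Line~\ref{line:finish} opens at most $2\mu(2+\ln c)+c+1$ further facilities, where $\mu\le\min(40DL,2k)$. If $c\le k$, this number is $O(DL\log k)$. If $c>k$, then $k\ln c\le k\ln k+c$, and the number is $O(c\log k)$. This proves (b).

A phase consists of $O(N)$ operations, so it remains to bound the sizes of the numbers. The coefficients of the linear system in \Balance are sums of weights, of weights divided by $N$, and of multiples of $1/N$. They do not involve the values $u_o$ and $z_o$. Thus $t$ can be taken integral, with a number of bits bounded by a fixed polynomial in the input size. A move multiplies the common denominator of all the $u_o$ and $z_o$ by one of the numbers $|t_o|$. As a phase has at most $2N$ moves, all numbers have polynomial size.
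\end{proof}

\begin{theorem}
\label{thm:main}
There is a $3$-approximation algorithm for \pcks that uses at most $k+O(c\log^2k)$ centers and runs in expected polynomial time.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:round} with $q=0$ to a solution of the \pcks LP. The number of served clients of $C_i$ is an integer greater than $m_i-1/n$, so it is at least $m_i$. Finally, $|S|=w_0(S)$.
\end{proof}

\begin{theorem}
\label{thm:exactk}
Let $\alpha^*$ be the optimum of a \pcks instance. In expected polynomial time we can find a set $S$ of at most $k$ facilities such that each $C_i$ contains at least $(1-O(c\log^2k/k))\,m_i$ clients $v$ with $d(v,S)\le3\alpha^*r_v$.
\end{theorem}

\begin{proof}
Let $\Delta=O(c\log^2k)$ be an integer upper bound on the additive term in Theorem~\ref{thm:round}(b) for $q=0$. There is nothing to prove if $\Delta\ge k$. Otherwise multiply a solution of the LP by $1-\Delta/k$. Each $\cov(v)$ retains at least this fraction of its value. Rounding gives at most $k$ facilities that serve more than $(1-\Delta/k)m_i-1/n$ clients of $C_i$. Both the number served and $(1-\Delta/k)m_i$ are multiples of $1/k$, and $k\le n$. So at least $(1-\Delta/k)m_i$ clients are served.
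\end{proof}

Let $0<\varepsilon<1$. If $\Delta>\varepsilon k$, then $k=O((c/\varepsilon)\log^2(2c/\varepsilon))$, and enumeration solves the instance exactly in time $n^{O(k)}$. For fixed $c$ and $\varepsilon$ we thus obtain two $3$-approximations that run in expected polynomial time for all $k$. One uses $(1+\varepsilon)k$ centers and meets all requirements. The other uses $k$ centers and covers $(1-\varepsilon)m_i$ clients of each color.

\section{Priority Colorful Knapsack Supplier}
\label{sec:knap}

\begin{definition}[Priority Colorful Knapsack Supplier (\pcknaps)]
This is \pcks with the constraint $|S|\le k$ replaced by $w_j(S)\le W_j$ for $1\le j\le q$, where the weight functions $w_j:F\to\mathbb Q_{\ge0}$ and the budgets $W_j>0$ are part of the input.
\end{definition}

For $c=q=1$, a $17$-approximation that respects the budget is known \cite{BCCN21,CS24}. Weights in $\{0,1\}$ express upper bounds on the number of centers taken from each of $q$ groups of facilities.

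\begin{theorem}
\label{thm:knap}
There is a $3$-approximation algorithm for \pcknaps that runs in expected polynomial time and returns $S$ with
\[
w_j(S)\le W_j+O((c+q)\log^2n)\cdot\max_{f\in F}w_j(f)\qquad\text{for }1\le j\le q.
\]
For fixed $c$, $q$ and $\varepsilon>0$, there is a $3$-approximation with $w_j(S)\le(1+\varepsilon)W_j$ for all $j$ that runs in expected quasi-polynomial time.
\end{theorem}

\begin{proof}
In the LP, replace $x(F)\le k$ by the constraints $\sum_fw_j(f)x_f\le W_j$. Scale each nonzero $w_j$ to have maximum $1$, and apply Theorem~\ref{thm:round} with $k=n$. This proves the first statement. Let $\Delta=O((c+q)\log^2n)$ be the coefficient that appears in it.

Call a facility \emph{expensive} if $w_j(f)>\varepsilon W_j/\Delta$ for some $j$. An optimal solution contains at most $q\Delta/\varepsilon$ expensive facilities. Guess them and the optimum, and scale the radii. Open the guessed facilities, delete the clients $v$ for which $B_v$ contains one of them, and reduce the budgets and requirements accordingly. Then delete all expensive facilities. The LP of the remaining instance is feasible for the correct guess. Rounding any feasible such LP exceeds each budget by at most $\varepsilon W_j$.
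\end{proof}

\section{Lower Bounds}
\label{sec:hard}

Standard reductions show that the factor $3$ and the linear dependence on $c$ are both necessary. The metric used for (a) and (b) is the usual one for $k$-Supplier \cite{HS86}, and (c) follows the reduction from Vertex Cover in \cite{AAKZ22}.

\begin{theorem}
Let $\alpha<3$, $\gamma\ge1$ and $\varepsilon>0$ be constants. Unless $RP=NP$, no randomized polynomial-time algorithm for \pcks achieves any of the following.\\
(a) An $\alpha$-approximation using $\gamma k$ centers, even for $c=1$ and equal radii.\\
(b) An $\alpha$-approximation using $k$ centers and covering $(1-1/e+\varepsilon)m_1$ clients, even for $c=1$ and equal radii.\\
(c) Any finite ratio using $k+\gamma_0c$ centers, where $c$ is part of the input and $\gamma_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Given a set system, create a facility for each set and a client of radius $1$ for each element, and require all clients to be covered. A client is at distance $1$ from the sets that contain it and at distance $3$ from the other sets. All remaining pairs of distinct points are at distance $2$. If $k$ sets cover all elements, then the optimum is $1$, and a client within distance $\alpha$ of $S$ belongs to a chosen set. Part (a) follows because Set Cover is NP-hard to approximate within any constant \cite{DS14}. Part (b) follows because it is NP-hard to distinguish whether some $k$ sets cover all elements or every $k$ sets cover less than a $1-1/e+\varepsilon$ fraction of them \cite{Fei98}.

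For (c), take a cubic graph and create a facility for each vertex, at pairwise distance $1$. For each edge create a color with requirement $1$ and two clients, one located at each endpoint. The solutions of value $0$ are exactly the vertex covers, and every vertex cover has size at least $c/3$. Trying all $k$, we would obtain a $(1+3\gamma_0)$-approximation for Vertex Cover in cubic graphs. This is NP-hard for small enough $\gamma_0$ \cite{AK00}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The natural LP for \pcks can be rounded at the optimal factor $3$, with no loss in coverage, at the price of $O(c\log^2k)$ extra centers. One logarithm counts the phases, and the other makes exposed tokens rare enough to ignore. We do not know that either is needed. Do $k+O(c)$ centers suffice? For fixed $c$, is there a polynomial-time $3$-approximation that meets all requirements with only $k$ centers? The latter would have to go beyond the natural LP, which needs extra centers already for two colors and equal radii \cite{BIPV19}.

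Our additive error grows with the number of linear constraints on the centers, so the method says little about a general matroid constraint. It would also be interesting to obtain the $(1+\varepsilon)$ budget violation of Theorem~\ref{thm:knap} in polynomial time.

\end{document}
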